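\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Seq}{\mathcal{S}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\X}{\mathtt{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of Almost Sure Equilibration\\ in Coordinating Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When individuals revise their decisions one at a time, it is not clear that the revisions ever stop.
Sakhaei, Maleki and Ramazi proved that they almost surely do in a finite \emph{coordinating} population with finitely many choices, if the activations are independent and their probabilities are bounded away from zero.
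Their proof builds an activation sequence of cubic length and verifies it by induction on the agents.
We prove the same theorem from a single fact about a single update: a choice to which nobody wants to switch still has that property afterwards.
The choices can therefore be dealt with one after another, in any order.
For two choices, this reduces to a known argument for monotone Boolean networks.
The same proof covers a larger class of protocols, including absolute-majority rules with any finite number of choices on weighted directed networks.
\end{abstract}

\begin{IEEEkeywords}
Decision-making dynamics, coordinating populations, asynchronous updates, equilibration, monotone networks.
\end{IEEEkeywords}

\section{Introduction}
People who pick a messaging service, a programming language or a technical standard are often drawn to what others have picked.
One change of mind may then prompt a second, and the second a third.
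Does the process come to an end?

In the usual model, finitely many agents each hold one of finitely many choices, and at each time one agent revises her choice by a fixed protocol.
Sakhaei, Maleki and Ramazi \cite{SMR} call a population \emph{coordinating} if an agent's tendency can move to a choice only when that choice has gained a new holder.
Such a population may cycle forever under a suitable order of revisions \cite[Example~4]{SMR}.
Their main theorem is that it nevertheless reaches an equilibrium almost surely when the active agents are drawn independently, with probabilities bounded away from zero \cite[Theorem~1]{SMR}.

Theirs is the only earlier proof that we know of for an arbitrary finite set of choices.
For $n$ agents, it constructs a sequence of about $n^3/3$ activations that works from all initial states.
The sequence is verified by induction on the agents, and the inductive step contains a further argument about the first time that an unwanted switch occurs.
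A similar construction for monotone Boolean networks is due to Aracena, Gadouleau, Richard and Salinas \cite{AGRS}.
For two choices, a shorter route is well known: make all possible switches in one direction, and then all possible switches in the other.
Reachability results of this kind appear for Boolean networks \cite{MRRS}, two-color coordination games \cite{ASW} and supermodular games \cite{ACFV,Neary}; see also \cite{KTY} for ordered strategy sets.

We prove the full theorem by an order-free version of that two-sweep idea.
Call a choice \emph{demanded} if some agent would switch to it upon activation.
We show that the set of demanded choices never grows.
Any one demand is removed by at most $n$ activations, and the theorem follows.
The proof needs no special activation sequence, no induction on the agents and no monotonicity with respect to an order, and it compares only consecutive states.
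It is contained in Section~\ref{sec:conv} and uses no outside result.
Section~\ref{sec:rel} compares it with the two-sweep argument and shows that it works under a weaker hypothesis.

\section{Coordinating populations}
We use the model of \cite{SMR}.
A \emph{population} consists of agents $\N=\{1,\dots,n\}$, a finite set of choices $\C$, and a \emph{revision protocol} $f_i:\C^n\to\C$ for each agent $i$.
At the \emph{state} $\x\in\C^n$, agent $i$ holds $x_i$ and tends to choose $f_i(\x)$.
An \emph{activation sequence} names one active agent for each time $t=0,1,\dots$.
If agent $i$ is active at time $t$, then
\begin{equation}\label{eq:dyn}
    x_i(t+1)=f_i(\x(t)),\quad x_j(t+1)=x_j(t)\ \ \forall j\neq i.
\end{equation}
Agent $i$ is \emph{satisfied} at $\x$ if $f_i(\x)=x_i$.
A state where all agents are satisfied is an \emph{equilibrium}, and the dynamics never leave it.
The population \emph{equilibrates} if $\x(t)$ is an equilibrium for some finite $t$.

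For states $\y$ and $\z$, let
\[
    \K(\z,\y)=\{z_j \mid j\in\N,\ z_j\neq y_j\}
\]
be the set of choices that gain a new holder in passing from $\y$ to $\z$.

\begin{definition}[Coordinating population \cite{SMR}]
A population is \emph{coordinating} if, for all $i\in\N$ and $\y,\z\in\C^n$,
\begin{equation}\label{eq:coord}
    f_i(\z)\in\{f_i(\y)\}\cup\K(\z,\y).
\end{equation}
\end{definition}

We add one notion to the model.

\begin{definition}[Demand]
Agent $i$ \emph{demands} the choice $\A$ at $\x$ if $f_i(\x)=\A\neq x_i$.
The set of choices demanded at $\x$ by at least one agent is denoted by $\D(\x)$.
\end{definition}

Thus $\x$ is an equilibrium exactly when $\D(\x)=\emptyset$.

\begin{example}
Let three agents copy one another around a ring: $f_1(\x)=x_2$, $f_2(\x)=x_3$ and $f_3(\x)=x_1$.
This population is coordinating.
Activating agent $1$ and then agent $3$ gives
\[
    (\A,\B,\X)\to(\B,\B,\X)\to(\B,\B,\B).
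\]
The corresponding sets of demanded choices are $\{\A,\B,\X\}$, $\{\B,\X\}$ and $\emptyset$.
\end{example}

\section{Convergence}\label{sec:conv}
A switch may leave more agents unsatisfied than before, but it cannot make a new choice demanded.

\begin{lemma}\label{lem:demand}
In a coordinating population, $\D(\x(t+1))\subseteq\D(\x(t))$ for all $t$ and under every activation sequence.
\end{lemma}
\begin{IEEEproof}
Write $\y=\x(t)$ and $\z=\x(t+1)$, and let agent $i$ demand $\A$ at $\z$.
By \eqref{eq:coord}, either $\A\in\K(\z,\y)$ or $f_i(\y)=\A$.
In the first case, the active agent has just switched to $\A$, so she demanded it at $\y$.
In the second case, $z_i\neq\A=f_i(\y)$ shows that agent $i$ was not active.
Hence $y_i=z_i\neq\A$, and agent $i$ demanded $\A$ at $\y$.
\end{IEEEproof}

Now let the active agent at time $t$ be a random variable $A_t$.
Our assumption on these variables is that of \cite{SMR}.

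\begin{assumption}\label{ass}
The variables $A_0,A_1,\dots$ are independent, and the probabilities $P(A_t=i)$, for $t\geq0$ and $i\in\N$, have a common lower bound $K>0$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~1]{SMR}}]\label{thm}
Under Assumption~\ref{ass}, a coordinating population equilibrates with probability one from each initial state.
\end{theorem}
\begin{IEEEproof}
Start from any state and take the choices one at a time.
For the current choice $\A$, keep activating an agent who demands $\A$ until there is none.
Each such activation adds a holder of $\A$, so this takes at most $n$ steps.
By Lemma~\ref{lem:demand}, $\A$ is never demanded again.
After the last choice, nothing is demanded.
Hence, from every state, some sequence of at most $L=n|\C|$ activations leads to an equilibrium.

By Assumption~\ref{ass}, given any history up to time $t$, the next activations follow such a sequence for $\x(t)$ with probability at least $K^L$.
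Since an equilibrium is never left,
\[
    P\big(\x(mL)\text{ is not an equilibrium}\big)\leq(1-K^L)^m,
\]
which tends to zero as $m\to\infty$.
\end{IEEEproof}

The second paragraph is the standard step from reachability to almost sure convergence, familiar from weakly acyclic games \cite{Young}.
It allows the sequence to depend on the state, so the universal sequence of \cite[Lemma~1]{SMR} is not needed.
That result is not lost, however: the Appendix derives it from Lemma~\ref{lem:demand}.

\section{Relation to monotone dynamics}\label{sec:rel}
Let $f=(f_1,\dots,f_n)$.
For $\C=\{0,1\}$, Condition~\eqref{eq:coord} says that $f$ is monotone in the componentwise order.
Moreover, $0\notin\D(\x)$ means $\x\leq f(\x)$, and $1\notin\D(\x)$ means $\x\geq f(\x)$.
Lemma~\ref{lem:demand} then says that updates preserve each of these inequalities, which is known; see the proof of \cite[Lemma~6]{AGRS}.
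Our path becomes the two-sweep path of \cite[Theorem~24]{ASW} and \cite[Proposition~2]{ACFV}, and Melliti, Regnault, Richard and Sen\'e \cite{MRRS} showed that even $n$ activations suffice.
We claim no novelty in this binary case.

For more choices, one could order $\C$, deduce from \eqref{eq:coord} that $f$ is monotone, show that updates preserve $\x\geq f(\x)$, and then sweep up and down.
Lemma~\ref{lem:demand} replaces the first three of these steps.
It also uses less, because it applies \eqref{eq:coord} only to an agent who is unsatisfied at $\z$.

\begin{corollary}\label{cor}
Lemma~\ref{lem:demand} and, under Assumption~\ref{ass}, Theorem~\ref{thm} hold for every population such that, for all $i\in\N$ and $\y,\z\in\C^n$,
\begin{equation}\label{eq:weak}
    f_i(\z)\in\{z_i,f_i(\y)\}\cup\K(\z,\y).
\end{equation}
\end{corollary}
\begin{IEEEproof}
In the proof of Lemma~\ref{lem:demand} we have $f_i(\z)\neq z_i$, so \eqref{eq:weak} gives the same two cases.
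The proof of Theorem~\ref{thm} uses \eqref{eq:coord} only through that lemma.
\end{IEEEproof}

Populations that satisfy \eqref{eq:weak} need be neither coordinating nor monotone.

\begin{example}[Absolute majority]
Let agent $i$ give a weight $w_{ij}\geq0$ to each agent $j$ and have a threshold $\theta_i\geq\frac12\sum_j w_{ij}$.
The weights need not be symmetric.
At most one choice $\A$ satisfies
\[
    \sum_{j:\,x_j=\A}w_{ij}>\theta_i.
\]
Let $f_i(\x)$ be that choice if it exists, and $x_i$ otherwise.
Suppose that $f_i(\z)=\A\notin\{z_i\}\cup\K(\z,\y)$.
Then $\A$ passes the threshold at $\z$, and all its holders at $\z$ also hold it at $\y$, so $f_i(\y)=\A$.
Thus \eqref{eq:weak} holds, and the population almost surely equilibrates under Assumption~\ref{ass}.

Now take $n=3$, $\C=\{\A,\B,\X\}$, $w_{11}=0$ and $w_{12}=w_{13}=\theta_1=1$.
For $\y=(\X,\B,\B)$ and $\z=(\X,\A,\B)$,
\[
    f_1(\y)=\B,\qquad f_1(\z)=\X,\qquad \K(\z,\y)=\{\A\},
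\]
so \eqref{eq:coord} fails.
Under the order $\A<\B<\X$, we have $\z\leq\y$ but $f_1(\z)>f_1(\y)$.
Since the protocol treats all choices alike, it is not monotone under any total order of $\C$.
\end{example}

\section{Conclusion}
Under Assumption~\ref{ass}, coordinating populations almost surely equilibrate because each demand can be exhausted and an exhausted demand never returns.
The number $|\D(\x)|$ is thus a non-strict Lyapunov function: no update increases it, and it vanishes exactly at the equilibria.
It is constant along cycles, so it does not decide equilibration under every sequence in which each agent is active infinitely often.
That property fails for some coordinating populations \cite[Example~4]{SMR}, and is studied in \cite{HR} for mixed networks of imitators and best-responders.

\begin{thebibliography}{9}
\bibitem{SMR}
N.~Sakhaei, Z.~Maleki, and P.~Ramazi, ``Equilibration analysis and control of coordinating decision-making populations,'' arXiv:2201.04185, 2022. Shorter version in \emph{Proc. 60th IEEE Conf. Decision and Control}, 2021, pp.~4314--4319.

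\bibitem{AGRS}
J.~Aracena, M.~Gadouleau, A.~Richard, and L.~Salinas, ``Fixing monotone Boolean networks asynchronously,'' arXiv:1802.02068, 2018.

\bibitem{MRRS}
T.~Melliti, D.~Regnault, A.~Richard, and S.~Sen\'e, ``On the convergence of Boolean automata networks without negative cycles,'' in \emph{Proc. Automata 2013}, Lecture Notes in Computer Science, vol.~8155. Springer, 2013, pp.~124--138.

\bibitem{ASW}
K.~R. Apt, S.~Simon, and D.~Wojtczak, ``Coordination games on weighted directed graphs,'' arXiv:1910.02693, 2019.

\bibitem{ACFV}
L.~Arditti, G.~Como, F.~Fagnani, and M.~Vanelli, ``Robust coordination of linear threshold dynamics on directed weighted networks,'' arXiv:2109.12685, 2021.

\bibitem{Neary}
P.~R. Neary, ``Equilibrium envelopes in supermodular games,'' arXiv:2611.24614, 2026.

\bibitem{KTY}
N.~S. Kukushkin, S.~Takahashi, and T.~Yamamori, ``Improvement dynamics in games with strategic complementarities,'' \emph{International Journal of Game Theory}, vol.~33, pp.~229--238, 2005.

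\bibitem{Young}
H.~P. Young, ``The evolution of conventions,'' \emph{Econometrica}, vol.~61, no.~1, pp.~57--84, 1993.

\bibitem{HR}
N.~Hasheminejad and P.~Ramazi, ``Equilibration of coordinating imitation and best-response dynamics,'' arXiv:2306.03243, 2023.
\end{thebibliography}

\appendix
The following result is not used above.
For $q\in\N$, let $\Seq_q$ consist of one activation of agent $q$ followed by $q-1$ passes through $(q-1,\dots,1)$.

\begin{proposition}[{\cite[Lemma~1]{SMR}}]
The sequence $(\Seq_1,\dots,\Seq_n)$ takes a coordinating population from any state to an equilibrium.
\end{proposition}
\begin{IEEEproof}
It suffices to show that if agents $1,\dots,q-1$ are satisfied at the state $\x$ where $\Seq_q$ begins, then agents $1,\dots,q$ are satisfied when it ends.
With the choices of the other agents held fixed, agents $1,\dots,q$ form a coordinating population.
In it, no choice other than $\B=f_q(\x)$ is demanded at the start, and by Lemma~\ref{lem:demand} this remains so.
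Hence each of these agents is satisfied from the moment she holds $\B$, as agent $q$ does after her activation.
If some pass contains no switch, all $q$ agents are satisfied from then on.
Otherwise, the $q-1$ passes contain $q-1$ switches to $\B$, made by distinct agents.
Then all $q$ agents hold $\B$ and are satisfied.
\end{IEEEproof}

\end{document}
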